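# Instance-Optimal Push Orders for Graph Diffusion Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Local push methods approximate graph diffusion equations (GDEs), such as Personalized PageRank and Katz centrality, by moving residual from a node to its neighbors. Their cost depends on the order of the pushes. We ask how close a local rule can come to the cheapest order for the given input, chosen with full knowledge of the graph. We prove that it can come within an absolute constant. On every undirected graph, the greedy Gauss–Southwell order reaches tolerance $3\epsilon$ at $O(1)$ times the cost of the best schedule for tolerance $\epsilon$. The same holds for any sequential or parallel solver that halves its threshold in phases, and a damped last phase reduces $3\epsilon$ to $(1+\gamma)\epsilon$ for any fixed $\gamma>0$. In contrast, the usual FIFO queue and local gradient descent can lose a factor $\Theta(\alpha^{-1}\log(1/\epsilon))$, and this is tight. The analysis covers every Stieltjes system with a nonnegative source. On such systems, greedy coordinate descent matches every other coordinate order up to constant factors in cost and objective error.

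## 1 Introduction

Personalized PageRank (PPR) and Katz centrality are standard tools for local clustering, ranking, and propagation in graph neural networks. After a diagonal rescaling, both are diffusion vectors

$$
x^*=\sum_{k\ge0}P^kb,\qquad\text{that is,}\qquad (I-P)x^*=b, \tag{1}
$$

with $P\ge0$ and a sparse source $b\ge0$. Push methods [1, 3, 5] solve (1) one node at a time and pay the degree of each node that they update.

Bai, Zhou, Yang, and Xiao [2] describe such a solver as a *local diffusion process*: a walk through active sets $\mathcal S_0,\mathcal S_1,\dots$ whose length is $\sum_t\operatorname{vol}(\mathcal S_t)$. They remark that a better solver corresponds to a shorter walk. They also compare the FIFO queue with the priority queue experimentally and find that neither dominates. This suggests a question that, to our knowledge, has not been studied:

*How short is the shortest local diffusion process on a given input, and can a local rule match it?*

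Existing bounds do not answer it. The bound $1/(\alpha\epsilon)$ of [1] is the same for all graphs and all orders. The refined bounds of [2, 20] use averages measured along the run being analyzed, so they do not compare that run with others. Recent solvers with better worst-case time [7, 12, 19] replace pushes by momentum or by linear-system solves, and do not address how pushes should be ordered.

Let $\operatorname{OPT}(\epsilon)$ be the least cost of reaching tolerance $\epsilon$ by full or partial pushes in any order. **We prove the following.**

- **Halving is instance-optimal.** Every solver that halves its threshold in phases, including Gauss–Southwell, reaches tolerance $(2+\gamma)\epsilon$ at cost $O(\operatorname{OPT}(\epsilon)/\gamma)$. The constant does not depend on the graph, the source, $\alpha$, or $\epsilon$. The factor $2$ is sharp for Gauss–Southwell. A damped variant reaches $(1+\gamma)\epsilon$ at cost $O(\operatorname{OPT}(\epsilon)/\gamma^2)$.

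- **The optimum has a geometric description.** Up to a logarithmic factor and a constant change of tolerance, $\operatorname{OPT}$ is the *torsional rigidity* of the support of the $\ell_1$-regularized solution.

- **A fixed threshold is not instance-optimal.** For APPR with a FIFO queue and for LocalGD [2], the worst ratio to the optimum is $\Theta(\alpha^{-1}\log(1/\epsilon))$.

- **The result extends to coordinate descent.** On any Stieltjes system with a nonnegative source, the greedy order needs cost $O(N)$ to come within a factor $2$ of the objective error of any order of cost $N$. This covers Katz centrality for all $\alpha<1/\|A\|_2$.

*Related work is discussed in Appendix A, and the proofs are in Appendix B.*

## 2 GDEs, Residual Densities, and Existing Push Orders

**Notations.** The graph is finite, simple, and undirected, with no isolated nodes. Its node set is $\mathcal V$, its adjacency matrix is $A$, and $D=\operatorname{diag}(d_u)$ is its degree matrix. Updating node $u$ costs $c_u>0$; for graphs, $c_u=d_u$. We write

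$$
\operatorname{vol}(U)=\sum_{u\in U}c_u,\qquad \langle x,y\rangle=\sum_u c_ux_uy_u .
$$

Inequalities, minima, and positive parts $x^+$ are entrywise. The vector $x_U$ equals $x$ on $U$ and zero elsewhere.

We assume throughout that

$$
b\ge0,\qquad P\ge0,\qquad P_{uu}=0,\qquad c_uP_{uv}=c_vP_{vu},\qquad L:=I-P\text{ is positive definite}, \tag{2}
$$

where definiteness refers to $\langle\cdot,\cdot\rangle$. The *residual density*, the objective, and the error of an estimate $x$ are

$$
\rho(x)=b-Lx,\qquad f(x)=\tfrac12\langle x,Lx\rangle-\langle b,x\rangle,\qquad \operatorname{Err}(x)=2\big(f(x)-f(x^*)\big).
$$

**Personalized PageRank.** Take $c_u=d_u$, $P=(1-\alpha)D^{-1}A$, and $b=e_s/d_s$. The PPR estimate is $\alpha Dx$, and its usual residual is $r=\alpha D\rho(x)$. The stop condition $\|D^{-1}r\|_\infty\le\alpha\epsilon$ of [2] becomes $\|\rho(x)\|_\infty\le\epsilon$.

**Katz centrality and Stieltjes systems.** Let $Q$ be a Stieltjes matrix, meaning symmetric positive definite with nonpositive off-diagonal entries. Consider $Q\tilde x=\tilde b$ with $\tilde b\ge0$ and arbitrary costs $c_u$. Set

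$$
x_u=\sqrt{\frac{q_{uu}}{c_u}}\,\tilde x_u,\qquad b_u=\frac{\tilde b_u}{\sqrt{q_{uu}c_u}},\qquad P_{uv}=-\frac{q_{uv}\sqrt{c_v/c_u}}{\sqrt{q_{uu}q_{vv}}}\quad(u\ne v).
$$

Then (2) holds, $f=\frac12\tilde x^\top Q\tilde x-\tilde b^\top\tilde x$, and $\rho_u=r_u/\sqrt{q_{uu}c_u}$ for $r=\tilde b-Q\tilde x$. Katz centrality is the case $Q=I-\alpha A$, $\tilde b=e_s$ with $0<\alpha<1/\|A\|_2$.

**Existing orders.** A *push* at $u$ is the update $x\leftarrow x+\rho_u(x)e_u$. Given a tolerance $\delta$, three rules are common.

| Rule | Nodes chosen in a round | Update |
|---|---|---|
| APPR with a FIFO queue [1] | $\mathcal S_t=\{u:\rho_u>\delta\}$ | push them one after another |
| LocalGD [2] | $\mathcal S_t=\{u:\rho_u>\delta\}$ | $x\leftarrow x+\rho(x)_{\mathcal S_t}$ |
| Gauss–Southwell | one node of largest $\rho_u$, if $\rho_u>\delta$ | push it |

## 3 Shortest Local Diffusion Processes via Threshold Halving

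We first define the benchmark and estimate it. We then give the solvers that match it and show that fixed-threshold solvers do not.

### 3.1 The shortest local diffusion process

**Definition 3.1 (Monotone process).** A *monotone process* starts at $x=0$ and makes finitely many *steps*

$$
x\leftarrow x+\Delta e_u,\qquad 0<\Delta\le\rho_u(x).
$$

A step at $u$ costs $c_u$. We denote by $\operatorname{OPT}(\epsilon)$ the least total cost of a monotone process that ends with $\rho(x)\le\epsilon$.

A step keeps $\rho\ge0$ and does not lower the density at any other node. Hence a batch update $x\leftarrow x+\rho(x)_{\mathcal S}$ is a sequence of steps, of total cost at most $\operatorname{vol}(\mathcal S)$. The definition covers the three rules above, LocalSOR [2] with $\omega\le1$, and pushes that leave some residual behind. The optimal process may use the whole graph to choose its nodes and step sizes, and it may update nodes that are already below the tolerance.

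For $\theta>0$, let $z^\theta$ minimize $f(x)+\theta\langle1,x\rangle$ over $x\ge0$, and let $\Omega_\theta=\operatorname{supp}(z^\theta)$. For PPR this is $\ell_1$-regularized PageRank [9]. Let $w$ solve $Lw=1$ on $\Omega_\theta$, with $w=0$ elsewhere. The *torsional rigidity* of $\Omega_\theta$ is

$$
\tau(\theta)=\langle1,w\rangle .
$$

For PPR, $w_u$ is the expected time until a random walk from $u$ leaves $\Omega_\theta$ or is stopped by teleportation.

**Theorem 3.2 (Length of the shortest process).** *For $\theta\ge\epsilon>0$,*

$$
\operatorname{OPT}(\epsilon)\ge\max\Big\{\operatorname{vol}(\Omega_\theta),\ \frac{\theta-\epsilon}{2\theta}\,\tau(\theta)\Big\}.
$$

*Moreover, if $\epsilon<\|b\|_\infty$ and $J=\lceil\log_2(\|b\|_\infty/\epsilon)\rceil$, then*

$$
\tfrac14\,\tau(2\epsilon)\le\operatorname{OPT}(\epsilon)\le(2J+2)\,\tau(\epsilon/3).
$$

### 3.2 Sequential and parallel updates via halving

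Given a tolerance $\delta$, let $\delta_j=2^j\delta$. Let $J$ be the least nonnegative integer with $\|b\|_\infty\le\delta_J$.

> **Halving.** Start at $x=0$ and run phases $j=J-1,\dots,0$. In phase $j$, while some density exceeds $\delta_j$, choose any nonempty $\mathcal S\subseteq\{u:\rho_u(x)>\delta_j\}$ and set $x\leftarrow x+\rho(x)_{\mathcal S}$.

Gauss–Southwell is a halving process. So are FIFO and LocalGD when they are run at the thresholds $\delta_{J-1},\dots,\delta_0$ in turn, each time from the current estimate. Our main result holds for every choice of the sets $\mathcal S$.

**Theorem 3.3 (Instance optimality of halving).** *Assume (2), and let $\epsilon>0$ and $0<\gamma\le1$. Every halving process with tolerance $(2+\gamma)\epsilon$ has cost*

$$
\mathcal T\le\Big(1409+\frac{22}{\gamma}\Big)\operatorname{OPT}(\epsilon).
$$

The argument for Theorem 3.2 shows that each phase alone costs $O(\operatorname{OPT}(\epsilon)/\gamma)$, which loses a factor $J$ in total. The difficulty in removing this factor is that the optimal process can wait. One late push at $u$ may do the work that halving spreads over many phases. Such a push reduces the remaining error at $u$ by a large factor. We use the symmetry in (2) to show that the nodes with such pushes are weakly coupled to one another, even through intermediate nodes. They then account for only a small fraction of our upper bound on the cost of halving.

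**Corollary 3.4 (Arbitrarily small slack).** *Let $0<\gamma\le1$. Run a halving process with tolerance $3\epsilon$. Then, while some $\rho_u>(1+\gamma)\epsilon$, make a step at $u$ of size $\rho_u-(1+2\gamma/3)\epsilon$. This solver ends with $0\le\rho\le(1+\gamma)\epsilon$ and has cost*

$$
\mathcal T\le\Big(1431+\frac{80}{\gamma^2}\Big)\operatorname{OPT}(\epsilon).
$$

**Remark 3.5 (The factor 2 is sharp).** Consider PPR on $K_{n,n}$ with $\epsilon=1/(2n^2)$. A push at $s$, followed by a half push at every node on the other side, gives $\operatorname{OPT}(\epsilon)\le n+n^2$. After its push at $s$, Gauss–Southwell instead empties the two sides alternately. Its $i$-th sweep costs $n^2$ and acts on density $(1-\alpha)^i/n^2$. At tolerance $\lambda\epsilon$ with a fixed $\lambda<2$, it therefore costs $\Omega(n^2/\alpha)$ as $\alpha\to0$.

### 3.3 Fixed-threshold updates via FIFO and LocalGD

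With a fixed threshold, a small part of the graph that releases its residual slowly can activate an expensive node in every second round.

**Theorem 3.6 (Competitive ratio of FIFO and LocalGD for PPR).** *Let $\mathcal T(\delta)$ be the cost of either APPR with a FIFO queue or LocalGD at the fixed tolerance $\delta$.*

1. *On every graph and for all $\alpha,\epsilon\in(0,1)$,*
$$
\mathcal T(3\epsilon)\le\Big(\frac{\ln(1/\epsilon)+2}{\alpha}+3\Big)\operatorname{OPT}(\epsilon).
$$
2. *There are absolute constants $c,\epsilon_0>0$ with the following property. For all $\alpha\le1/2$ and $\epsilon\le\min\{\alpha^8,\epsilon_0\}$, some graph and source satisfy*
$$
\mathcal T(\delta)\ge c\,\frac{\ln(1/\epsilon)}{\alpha}\operatorname{OPT}(\epsilon)\qquad\text{for all }\delta\in[\epsilon,\epsilon^{3/4}].
$$

The comparison between the two queues is thus one-sided once constant factors in cost and tolerance are ignored. Measured by pushed volume, the priority queue never loses more than a constant factor, while FIFO can lose an unbounded one. Halving obtains the guarantee of the priority queue without a heap (Appendix B.7).

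## 4 Applications to Coordinate Descent and Katz Centrality

A push minimizes $f$ exactly along one coordinate. Under (2), exact coordinate descent from zero is therefore a monotone process in any order, after null steps are deleted. This includes cyclic orders, random orders, and orders designed for the input.

We can compare these orders without a stop condition. An *unstopped* halving process runs phases with thresholds $2^j$, where $j$ decreases through the integers. Gauss–Southwell without a tolerance is one example.

**Theorem 4.1 (Instance optimality for the objective).** *Assume (2) and let $0<\gamma\le1$. Suppose that some monotone process of cost $N$ ends at $x$. Then every unstopped halving process reaches, at cost at most $(1416+1152/\gamma)N$, an estimate $g$ with*

$$
f(g)-f(x^*)\le(1+\gamma)\big(f(x)-f(x^*)\big).
$$

For a Stieltjes system, the greedy rule selects the largest $r_u^2/(q_{uu}c_u)$, which is the largest decrease of $f$ per unit cost. The bound involves neither the dimension nor the condition number. Taking $Q=I-\alpha A$, $c_u=d_u$, and $\gamma=1$ gives the following.

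**Corollary 4.2 (Katz centrality).** *Let $0<\alpha<1/\|A\|_2$, and measure error by the squared $(I-\alpha A)$-norm. If some order of Katz pushes attains error $\eta$ with $N$ operations, then always pushing a node of largest $r_u/\sqrt{d_u}$ attains error at most $2\eta$ with $O(N)$ operations.*

Operations are counted by pushed volume, as in [2]. The runtime bounds for Katz in [2] require $\alpha<1/d_{\max}$.

## 5 Limitations and Conclusion

The benchmark consists of monotone processes. It excludes over-relaxation, momentum, and block solves, so our results do not improve the worst-case times of [7, 12, 19]. The constants are not optimized, and we report no experiments. For Katz, Theorem 3.3 concerns the stop condition $r_u\le\epsilon\sqrt{d_u}$, whereas [2] uses $r_u\le\epsilon d_u$.

The assumption $b\ge0$ cannot be dropped from Theorem 4.1. Take a star with $k>4$ leaves, unit costs, and $P=A/(2\sqrt k)$, and let $x^*$ be the indicator of the leaves. Then $k$ pushes solve the system exactly. The rule of largest $|\rho_u|$ starts at the center, after which $x^*-x$ stays strictly positive forever.

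Among monotone processes, knowledge of the whole graph saves at most a constant factor over threshold halving, up to a constant change of tolerance. A fixed threshold can cost an extra factor $\alpha^{-1}\log(1/\epsilon)$. The best constant in Theorem 3.3 and the complexity of computing $\operatorname{OPT}(\epsilon)$ exactly remain open.

## A Related Work

**Push orders.** Greedy and priority-based orders for PageRank go back to [3, 13]. Decreasing thresholds are a classical scaling device, and related ways of postponing small pushes appear in [6, 18]. We therefore make no claim of novelty for halving itself. Our contribution is its comparison with the best schedule on each input. Allowing the algorithm a slightly larger tolerance than the benchmark is resource augmentation in the sense of [16].

**Controlled diffusion.** The closest earlier works are those of Paterson et al. [15] and of Florescu, Peres, and Rácz [8]. They count the partial topplings needed to move a constant amount of mass to distance $n$. The answer is $\Theta(n^{d+2})$ on $\mathbb Z^d$, where a greedy rule attains it, and [8] also treats combs, trees, and other special families. We borrow from these papers the idea of combining a quadratic energy with Cauchy–Schwarz, which [8] applies after smoothing the source. In Theorem 3.2, truncation at $z^\theta$ takes the place of smoothing and works on every graph. Their stop condition differs from ours, and our theorems make no claim about it.

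**Coordinate descent.** The guarantees for greedy relaxation in [10, 14] are convergence rates stated through spectral or strong-convexity parameters. Theorem 4.1 instead compares the actual runs of two orders. Lemma B.2 is a diminishing-returns inequality similar to those used for greedy schedules in [17]. Used alone, it would lose a logarithmic factor.

**Local PageRank algorithms.** The best worst-case times that we know are $\tilde O(1/(\sqrt\alpha\,\epsilon))$ [7, 19] and, with idealized linear-system solves, $\epsilon^{-1-o(1)}$ [12]. Instance optimality has been studied for estimating a single PPR entry [4], which is a different task with a different benchmark. The minimality of $z^\theta$ that we use is standard [19, Lemma 6]. It corresponds to the least action principle for the divisible sandpile [11].

## B Missing Proofs

### B.1 Notations and basic facts

Write $E(x,y)=\langle x,Ly\rangle$ and $E(x)=E(x,x)$. Then $\operatorname{Err}(x)=E(x^*-x)$, and

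$$
\operatorname{Err}(x)-\operatorname{Err}(x')=\langle\rho(x)+\rho(x'),\,x'-x\rangle. \tag{3}
$$

A step of size $\Delta$ at $u$ thus lowers $\operatorname{Err}$ by at least $c_u\Delta^2$. Every solver whose step sizes are bounded away from zero terminates.

By (2) and the Perron–Frobenius theorem, every principal submatrix of $P$ has spectral radius below $1$. For $U\subseteq\mathcal V$, let $G_U=\sum_{k\ge0}(P_{UU})^k$, padded with zeros. It is nonnegative and self-adjoint, and $LG_Uy=y$ on $U$. We use two consequences of $P\ge0$:

- **(C)** If $v\ge0$ off $U$ and $Lv\ge y$ on $U$, then $v\ge G_Uy$.
- **(P)** If $v_u>0$, then $(Lv^+)_u\le(Lv)_u$.

For (C), note that $(I-P_{UU})v_U\ge y$ on $U$ and multiply by $G_U$. For (P), use $Pv^+\ge Pv$.

When $\theta$ is fixed, we abbreviate

$$
z=z^\theta,\qquad \Omega=\Omega_\theta,\qquad w=G_\Omega1,\qquad \tau=\langle1,w\rangle=E(w),\qquad h=z+\theta w .
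$$

The optimality conditions for $z$ give $\rho(z)\le\theta$, with equality on $\Omega$. Off $\Omega$ we have $\rho(z)=b+Pz\ge0$. It follows that $\rho(h)=0$ on $\Omega$ and $h=0$ off $\Omega$. Also $w\ge1$ on $\Omega$, so $\tau\ge\operatorname{vol}(\Omega)$.

### B.2 Energy estimates and the lower bound

**Lemma B.1.** *Let $v^0=0$ and $v^t=v^{t-1}+a_te_{u_t}$ with $a_t\ge0$, for $1\le t\le T$. Then*

$$
E(v^t)-E(v^{t-1})=c_{u_t}a_t\big(2(Lv^t)_{u_t}-a_t\big). \tag{4}
$$

*If $\sigma>0$ and $(Lv^t)_{u_t}\le\sigma$ whenever $a_t>0$, then*

$$
\sum_tc_{u_t}a_t^2\le2\sigma\sum_tc_{u_t}a_t,\qquad \sum_tc_{u_t}a_t\le2\sigma\sum_tc_{u_t}.
$$

*Proof.* Expanding $E(v^t-a_te_{u_t})$ with $L_{uu}=1$ gives (4). Summing (4) and using $E(v^T)\ge0$ gives the first inequality. The second follows from the first and $(\sum c_{u_t}a_t)^2\le(\sum c_{u_t})(\sum c_{u_t}a_t^2)$. ∎

**Lemma B.2.** *Let a monotone process of cost $N$ end at $x$. Let $g\ge0$ and $\sigma>0$ satisfy $0\le\rho(g)\le\sigma$. Then*

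$$
\langle1,(x-g)^+\rangle\le2\sigma N,\qquad \operatorname{Err}(g)\le\operatorname{Err}(x)+4\sigma^2N .
$$

*Proof.* Let $x^t$ be the iterates and put $v^t=(x^t-g)^+$. If step $t$ increases $v_u$, then (P) gives

$$
(Lv^t)_u\le\rho_u(g)-\rho_u(x^t)\le\sigma. \tag{5}
$$

Lemma B.1 now yields the first claim.

Let $v=(x-g)^+$ and $m=g+v=\max\{x,g\}$. At each node, $\rho_u(m)$ is at least $\rho_u(x)$ or at least $\rho_u(g)$, so $\rho(m)\ge0$. By (3), $\operatorname{Err}(m)\le\operatorname{Err}(x)$. Finally,

$$
\operatorname{Err}(g)-\operatorname{Err}(m)=2\langle\rho(g),v\rangle-E(v)\le4\sigma^2N. \qquad∎
$$

**Proof of the lower bounds in Theorem 3.2.** Let a monotone process of cost $N$ end at $x$ with $\rho(x)\le\epsilon\le\theta$. We have $x-z\ge0$ off $\Omega$, and $L(x-z)=\rho(z)-\rho(x)\ge\theta-\epsilon$ on $\Omega$. By (C),

$$
x-z\ge(\theta-\epsilon)w .
$$

In particular $x>0$ on $\Omega$, so every node of $\Omega$ was updated and $N\ge\operatorname{vol}(\Omega)$. Lemma B.2 with $g=z$ gives $(\theta-\epsilon)\tau\le2\theta N$. Taking $\theta=2\epsilon$ gives $N\ge\tau(2\epsilon)/4$. ∎

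Call a step at $u$ an *overshoot* if it leaves the $u$-th coordinate above $z_u$.

**Lemma B.3.** *Suppose that all steps of a monotone process have size greater than $\delta$, where $\delta>2\theta$. Then its overshoots cost at most*

$$
\Big(1+\frac{\theta^2}{\delta(\delta-2\theta)}\Big)\operatorname{vol}(\Omega).
$$

*Its final estimate $g$ satisfies $E((g-z)^+)\le\theta^2\operatorname{vol}(\Omega)$.*

*Proof.* Apply (4) to the positive part of the iterate minus $z$. The overshoots are exactly the steps with $a_t>0$. As in (5), each of them changes $E$ by at most $c_{u_t}a_t(2\theta-a_t)$.

An overshoot that starts strictly below $z_u$ occurs only at $u\in\Omega$, and at most once there. It raises $E$ by at most $c_u\theta^2$. Every other overshoot has $a_t>\delta$ and lowers $E$ by at least $c_u\delta(\delta-2\theta)$. Both claims follow, since $E$ starts at zero and stays nonnegative. ∎

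### B.3 The phases of a halving process

Fix a halving process with tolerance $\delta>2\theta$. Let $g^j$ be its estimate at the start of phase $j$. We regard phases $j\ge J$ as empty, with $g^j=0$, and we let $g^{-1}$ be the final estimate. Then $0\le\rho(g^j)\le2\delta_j$ for all $j\ge-1$. Define

$$
y^j=(h-g^j)^+,\qquad Y^j=y^j/\delta_j,\qquad Z_j=\langle1,Y^j\rangle,\qquad Z=\sum_{j\ge0}Z_j .
$$

The vectors $y^j$ are supported in $\Omega$, are nondecreasing in $j$, and are at most $h$. In particular $Z<\infty$.

If $y^j_u>0$, then $u\in\Omega$, and (P) gives $(Ly^j)_u\le\rho_u(g^j)-\rho_u(h)\le2\delta_j$. If $y^j_u=0$, then $(Ly^j)_u\le0$. Using (C) for the last inequality below, we get

$$
Ly^j\le2\delta_j,\qquad E(Y^j)\le2Z_j,\qquad y^j\le2\delta_jw . \tag{6}
$$

Suppose that $u\in\Omega$ is updated in phase $j$, from an estimate $g\ge g^j$. The update raises its coordinate by more than $\delta_j$, to the value $b_u+(Pg)_u\ge b_u+(Pg^j)_u$. Since $h_u=b_u+(Ph)_u$, we obtain

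$$
y^{j-1}_u\le(y^j_u-\delta_j)^+,\qquad y^{j-1}_u\le(Py^j)_u . \tag{7}
$$

A step of phase $j$ that is not an overshoot lowers $(h-g)^+$ at its node by more than $\delta_j$. These steps therefore cost at most $Z_j$ in total. With Lemma B.3, this gives

$$
\mathcal T\le\sum_{j=0}^{J-1}Z_j+\Big(1+\frac{\theta^2}{\delta(\delta-2\theta)}\Big)\operatorname{vol}(\Omega). \tag{8}
$$

**Proof of the upper bound in Theorem 3.2.** Take $\delta=\epsilon$ and $\theta=\epsilon/3$. By (6), $Z_j\le2\tau$. So (8) gives $\operatorname{OPT}(\epsilon)\le\mathcal T\le(2J+4/3)\tau$. ∎

### B.4 Missing proofs of instance optimality

The next lemma controls the nodes at which one step removes almost all of the remaining error.

**Lemma B.4 (Long jumps).** *Let $q^0\ge q^1\ge\dots\ge q^T\ge0$ be supported in $\Omega$, with $Lq^t\ge0$ on $\Omega$. Suppose that consecutive vectors differ in at most one coordinate. Let $U\subseteq\Omega$ and $\xi,\kappa>0$. Suppose that every $u\in U$ has a time $t(u)$ with*

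$$
q^{t(u)-1}_u\ge\xi>\kappa\xi\ge q^{t(u)}_u .
$$

*Then, for every $M\ge0$ and every $Y$ supported in $\Omega$ with $Y\le M$ on $U$,*

$$
\langle1_U,PY\rangle\le2\kappa M\operatorname{vol}(U)+\sqrt{2\kappa\operatorname{vol}(U)\,E(Y)} .
$$

*Proof.* Let $O=\Omega\setminus U$. For $v$ supported in $U$, put $\mathcal Hv=v+G_OPv$, so that $L\mathcal Hv=0$ on $O$. Let

$$
R=(P+PG_OP)_{UU}.
$$

This matrix is nonnegative and self-adjoint, and $P\mathcal Hv=Rv$ on $U$. The vector $q^t-\mathcal Hq^t_U$ vanishes off $O$, so (C) gives $q^t\ge\mathcal Hq^t_U$. Hence $Pq^t\ge Rq^t_U$ on $U$.

Fix $u\in U$ and write $t=t(u)$. Only coordinate $u$ changes at time $t$, and $P_{uu}=0$. Every $v\in U$ with $t(v)\ge t$ has $q^{t-1}_v\ge\xi$. Therefore

$$
\kappa\xi\ge q^t_u\ge(Pq^t)_u=(Pq^{t-1})_u\ge\xi\sum_{v\in U:\ t(v)\ge t(u)}R_{uv}.
$$

Multiply by $c_u$, sum over $u\in U$, and use $c_uR_{uv}=c_vR_{vu}$. This gives

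$$
\langle1_U,R1_U\rangle\le2\kappa\operatorname{vol}(U). \tag{9}
$$

Now write $Y=\mathcal HY_U+Y^\circ$, where $Y^\circ$ is supported in $O$. The two parts are $E$-orthogonal, so $E(Y^\circ)\le E(Y)$. The first part satisfies

$$
\langle1_U,P\mathcal HY_U\rangle=\langle1_U,RY_U\rangle\le M\langle1_U,R1_U\rangle .
$$

For the second part, let $p=G_OP1_U$. Then $Lp=P1_U$ on $O$, and $E(p)=\langle1_U,PG_OP1_U\rangle\le\langle1_U,R1_U\rangle$. Thus

$$
\langle1_U,PY^\circ\rangle=E(p,Y^\circ)\le\sqrt{\langle1_U,R1_U\rangle\,E(Y)} .
$$

Add the two estimates and apply (9). ∎

**Proposition B.5 (Comparison of two processes).** *In the setting of Section B.3, let any monotone process of cost $N$ end at $x$. Then*

$$
Z\le1408\,N+\frac{4\langle w,\rho(x)\rangle}{\delta}.
$$

*Proof.* Let the monotone process have iterates $x^0,\dots,x^T=x$, with step $t$ made at $u_t$.

**Step 1: the remaining error of the monotone process.** Put $\hat x=x+G_\Omega\rho(x)$. Then $\hat x\ge x$, and $\rho(\hat x)=0$ on $\Omega$. By (C), $\hat x\ge h$. Define

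$$
q^t=\min\{h,\ \hat x-x^t\}.
$$

These vectors are nonnegative, supported in $\Omega$, and nonincreasing in $t$, with $q^0=h$. Step $t$ changes at most coordinate $u_t$.

On $\Omega$ we have $Lh=b\ge0$ and $L(\hat x-x^t)=\rho(x^t)\ge0$. Since $P\ge0$, the minimum also satisfies $Lq^t\ge0$ on $\Omega$. Moreover $q^T\le G_\Omega\rho(x)$, so

$$
\langle1,q^T\rangle\le\langle w,\rho(x)\rangle. \tag{10}
$$

Associate with step $t$ the interval with endpoints $\mathrm{lo}_t=q^t_{u_t}$ and $\mathrm{hi}_t=q^{t-1}_{u_t}$. Intervals of different steps at the same node have disjoint interiors.

**Step 2: reduction to counting.** For $j\ge0$, let $a^j_t$ be the length of $[\mathrm{lo}_t,\mathrm{hi}_t]\cap[0,y^j_{u_t}]$, and let $X^j_t=a^j_t/\delta_j$.

For fixed $j$, the vectors $v^t=(y^j-q^t)^+$ start at zero and have increments $a^j_t$. If $a^j_t>0$, then $u_t\in\Omega$, and (P) and (6) give

$$
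(Lv^t)_{u_t}\le(Ly^j)_{u_t}-(Lq^t)_{u_t}\le2\delta_j .
$$

By Lemma B.1,

$$
\sum_tc_{u_t}(X^j_t)^2\le4\sum_tc_{u_t}X^j_t. \tag{11}
$$

Let $Z'=\sum_{j\ge0}\sum_tc_{u_t}X^j_t$. Since $v^T\le y^j\le v^T+q^T$ for each $j$,

$$
Z'\le Z\le Z'+\frac{2\langle1,q^T\rangle}{\delta}. \tag{12}
$$

Call $(t,j)$ a *meeting at level $j$* if $j=0$, or if $j\ge1$ and $a^j_t>a^{j-1}_t$. Give it weight $c_{u_t}$, and let $K$ be the total weight of all meetings. The numbers $a^j_t$ are nondecreasing in $j$. With the convention $a^{-1}_t=0$,

$$
\sum_{j\ge0}X^j_t=2\sum_{j\ge0}\frac{a^j_t-a^{j-1}_t}{\delta_j}\le2\sum_{j:\ (t,j)\text{ a meeting}}X^j_t .
$$

Cauchy–Schwarz and (11) give $Z'\le2\sqrt{K\cdot4Z'}$. Hence

$$
Z'\le16K. \tag{13}
$$

**Step 3: interior meetings.** Fix $t$, write $u=u_t$, and let $j_1>\dots>j_m$ be the positive levels of its meetings. At each such level $j$,

$$
y^j_u>\mathrm{lo}_t,\qquad y^{j-1}_u<\mathrm{hi}_t,\qquad y^{j-1}_u<y^j_u .
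$$

So $u$ lies in $\Omega$ and is updated in phase $j$, and (7) applies.

For $i<m$ we have $y^{j_i-1}_u\ge y^{j_{i+1}}_u>0$, so (7) gives $y^{j_i}_u>\delta_{j_i}$. For $i>1$ we have $y^{j_i}_u\le y^{j_{i-1}-1}_u<\mathrm{hi}_t$.

Call the meeting at level $j=j_i$ *interior* if $2\le i\le m-2$, and define its *gap* as $k=j_i-j_{i+1}\ge1$. By (7), an interior meeting has $(Py^j)_u\ge y_u^{j-1}\ge y^{j_{i+1}}_u>\delta_{j_{i+1}}$. It therefore satisfies

$$
\max\{\mathrm{lo}_t,\delta_j\}<y^j_u<\mathrm{hi}_t,\qquad (PY^j)_u>2^{-k}. \tag{14}
$$

Each step has at most four meetings that are not interior, and these weigh at most $4N$ in total. By (14) and the disjointness of the intervals, each node has at most one interior meeting at each level.

**Step 4: counting the interior meetings.** Let $M=2^6$ and $\Lambda=2^{14}$. Assign each interior meeting to the first of the following classes that applies:

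- *large*, if $Y^j_u>M$;
- *high*, if $\mathrm{hi}_t\ge M\Lambda^k\delta_j$;
- *low*, if $\mathrm{lo}_t\le\Lambda^{-k}\delta_j$;
- *tight*, otherwise.

The large meetings at level $j$ weigh at most $Z_j/M$, so all large meetings weigh at most $Z/64$. By (14), every other interior meeting satisfies

$$
\mathrm{lo}_t/M<\delta_j<\mathrm{hi}_t. \tag{15}
$$

Suppose that step $t$ has a tight meeting. Then $\mathrm{lo}_t>0$, and we can set $\ell=\log_2(M\,\mathrm{hi}_t/\mathrm{lo}_t)$. By (15), any two tight levels of this step differ by less than $\ell$. A tight meeting with gap $k$ satisfies

$$
\ell<\log_2(M^2\Lambda^{2k})=12+28k\le40k .
$$

So consecutive tight levels differ by more than $\ell/40$. Each step therefore has at most $40$ tight meetings, and they weigh at most $40N$ in total.

Finally, fix $j$ and $k$. Let $U$ be the set of nodes with a high meeting at level $j$ and gap $k$, or the corresponding set for low meetings. By (15), Lemma B.4 applies with $Y=Y^j$ and $\kappa=\Lambda^{-k}$. We take $\xi=M\Lambda^k\delta_j$ in the high case and $\xi=\delta_j$ in the low case. Together with (14) and (6), it gives

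$$
2^{-k}\operatorname{vol}(U)\le2M\Lambda^{-k}\operatorname{vol}(U)+\sqrt{4\Lambda^{-k}\operatorname{vol}(U)Z_j}.
$$

Since $2M\Lambda^{-k}\le2^{-k-1}$, it follows that $\operatorname{vol}(U)\le16\cdot2^{-12k}Z_j$. Summing over both classes, over $k\ge1$, and over $j$, the high and low meetings weigh at most $32Z/4095\le Z/64$.

We have shown that

$$
K\le44N+Z/32 .
$$

By (10), (12), and (13),

$$
Z\le704N+\frac Z2+\frac{2\langle w,\rho(x)\rangle}{\delta}.
$$

Since $Z$ is finite, the claim follows. ∎

**Proof of Theorem 3.3.** Take $\delta=(2+\gamma)\epsilon$ and $\theta=(1+\gamma/4)\epsilon$. Let $x$ be the final estimate of an optimal process, of cost $N=\operatorname{OPT}(\epsilon)$. Theorem 3.2 gives $\operatorname{vol}(\Omega)\le N$ and $\tau\le10N/\gamma$. Hence

$$
\frac{4\langle w,\rho(x)\rangle}{\delta}\le\frac{4\epsilon\tau}{\delta}\le\frac{20N}{\gamma}.
$$

Also $\theta/\delta\le1/2$ and $\delta-2\theta=\gamma\epsilon/2$, so $\theta^2/(\delta(\delta-2\theta))\le2/\gamma$. By (8) and Proposition B.5,

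$$
\mathcal T\le1408N+\frac{20N}{\gamma}+\Big(1+\frac2\gamma\Big)N. \qquad∎
$$

**Proof of Corollary 3.4.** Let $N=\operatorname{OPT}(\epsilon)$. The halving stage costs at most $1431N$ by Theorem 3.3. Let $g$ be its final estimate.

Put $\eta=\gamma\epsilon/3$ and $\theta=\epsilon+\eta$. Then $3\epsilon>2\theta$ and $\theta/\eta\le4/\gamma$. Theorem 3.2 gives $\operatorname{vol}(\Omega)\le N$ and $\tau\le8N/\gamma$. From (6) with $j=-1$ and from Lemma B.3,

$$
\langle1,(z-g)^+\rangle\le\langle1,y^{-1}\rangle\le3\epsilon\tau,\qquad E\big((g-z)^+\big)\le\theta^2N .
$$

Each later step has size greater than $\eta$ and leaves density $\theta+\eta$ at its node $u$. Split its size into the part below $z_u$ and the part $a$ above $z_u$. The lower parts, weighted by cost, sum to at most $3\epsilon\tau$.

Suppose that $a>0$, and let $v$ be the positive part of the new estimate minus $z$. By (P), $(Lv)_u\le\theta-(\theta+\eta)=-\eta$. So, by (4), the step lowers $E(v)$ by at least $2\eta c_ua$. The weighted upper parts therefore sum to at most $\theta^2N/(2\eta)$.

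Dividing by $\eta$, the last stage costs at most

$$
\frac{3\epsilon\tau}{\eta}+\frac{\theta^2N}{2\eta^2}\le\frac{72N}{\gamma^2}+\frac{8N}{\gamma^2}. \qquad∎
$$

### B.5 Missing proofs of FIFO and LocalGD

**Proof of Theorem 3.6, part 1.** Take $\theta=\epsilon$ and $\delta=3\epsilon$. All steps have size greater than $\delta$, so the overshoots cost at most $\frac43\operatorname{vol}(\Omega)$ by Lemma B.3.

Suppose that a round takes $g$ to $g'$. Every node, active or not, satisfies $g'_u\ge b_u+(Pg)_u-\delta$. The rows of $P$ sum to $1-\alpha$, so

$$
\|(h-g')^+\|_\infty\le(1-\alpha)\|(h-g)^+\|_\infty+\delta .
$$

Initially this norm is $\|h\|_\infty=\|G_\Omega b\|_\infty\le1/\alpha$. After $t_0=\lceil\alpha^{-1}\ln(1/\epsilon)\rceil$ rounds it is at most $2\delta/\alpha$.

A step that is not an overshoot occurs in $\Omega$ and lowers $(h-g)^+$ at its node by more than $\delta$. Each node has at most $t_0$ such steps in the first $t_0$ rounds, and at most $2/\alpha$ afterwards. Hence

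$$
\mathcal T(3\epsilon)\le\Big(t_0+\frac2\alpha+\frac43\Big)\operatorname{vol}(\Omega).
$$

Theorem 3.2 gives $\operatorname{vol}(\Omega)\le\operatorname{OPT}(\epsilon)$, which completes the proof. ∎

**Proof of Theorem 3.6, part 2.** Let $\beta=1-\alpha$, $k=\lceil1/\alpha\rceil$, and $n=\lceil\epsilon^{-1/2}\rceil+1$. Take a star with center $s$ and $k$ leaves. Join $s$ to one node $o$ of a clique $K_n$, so that $d_o=n$.

Call $d_u\rho_u$ the *mass* at $u$. The total mass starts at $1$ and never increases. A push of mass $\mu$ at $u$ sends $\beta\mu/d_u$ to each neighbor.

*A short process.* To *drain* the star, alternately push $s$ and all the leaves until the star holds mass at most $\epsilon$. Each such pair of rounds costs $2k+1$ and multiplies that mass by at most $\beta^2$. A drain therefore costs $O(\alpha^{-2}\ln(1/\epsilon))$, which is $O(\epsilon^{-1/2})$ because $\epsilon\le\alpha^8$.

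Drain the star, push $o$ once, and drain the star again. Node $o$ now holds mass at most $\epsilon+1/n\le\epsilon n$. Every other clique node holds at most $1/n\le\epsilon(n-1)$. All densities are at most $\epsilon$, so

$$
\operatorname{OPT}(\epsilon)=O(\epsilon^{-1/2}).
$$

*The fixed-threshold processes.* Until one of them is updated, the $n-1$ clique nodes other than $o$ hold equal masses. Their densities are thus at most $(n-1)^{-2}\le\delta$, so they never become active. The rounds therefore alternate between $\{s\}$ and a set consisting of leaves and possibly $o$. These are independent sets, so FIFO and LocalGD coincide.

Suppose that $s$ holds mass $\mu>12\epsilon^{1/8}$ at the start of an even round. Since $\beta/(k+1)\ge\alpha/4\ge\epsilon^{1/8}/4$ and $n\le3\epsilon^{-1/2}$,

$$
\frac{\beta\mu}{k+1}>3\epsilon^{1/4}\ge\delta n .
$$

So $s$ is active, and in the next round $o$ and all the leaves are active. After that round, $s$ holds mass at least

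$$
\frac{k}{k+1}\beta^2\mu\ge\beta^3\mu\ge e^{-6\alpha}\mu .
$$

Starting from $\mu=1$, node $o$ is therefore pushed at least $(6\alpha)^{-1}\ln(\epsilon^{-1/8}/12)$ times. Each of these pushes costs $n\ge\epsilon^{-1/2}$. For a small enough absolute constant $\epsilon_0$, this gives $\mathcal T(\delta)=\Omega\big(\epsilon^{-1/2}\alpha^{-1}\ln(1/\epsilon)\big)$. ∎

### B.6 Missing proof of the objective bound

**Proof of Theorem 4.1.** We may assume $N>0$. Let $\delta$ be an integer power of $2$. Up to the end of the phase with threshold $\delta$, the unstopped process is a halving process with tolerance $\delta$. Let $\mathcal T$ be its cost and $g$ its estimate at that moment. Put

$$
\theta=\delta/3,\qquad B=N+\operatorname{Err}(x)/\theta^2 .
$$

By (3), $\operatorname{Err}(z)-\operatorname{Err}(h)=\theta^2\tau$. Lemma B.2 applied to $z$ then gives

$$
\operatorname{vol}(\Omega)\le\tau\le\frac{\operatorname{Err}(z)}{\theta^2}\le4B .
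$$

By Cauchy–Schwarz,

$$
\langle w,\rho(x)\rangle=E(w,x^*-x)\le\sqrt{\tau\operatorname{Err}(x)}\le2\theta B .
$$

So (8) and Proposition B.5 give

$$
\mathcal T\le1408N+\frac83B+\frac{16}3B=1416N+\frac{72\operatorname{Err}(x)}{\delta^2}. \tag{16}
$$

Lemma B.2 applied to $g$ gives $\operatorname{Err}(g)\le\operatorname{Err}(x)+4\delta^2N$.

If $\operatorname{Err}(x)>0$, choose $\delta$ so that

$$
\frac{\gamma\operatorname{Err}(x)}{16N}\le\delta^2\le\frac{\gamma\operatorname{Err}(x)}{4N}.
$$

Then $\operatorname{Err}(g)\le(1+\gamma)\operatorname{Err}(x)$ and $\mathcal T\le(1416+1152/\gamma)N$.

If $\operatorname{Err}(x)=0$, then (16) bounds the cost by $1416N$ for every $\delta$. The unstopped process thus makes only finitely many steps. Its last estimate has $0\le\rho\le\delta$ for every $\delta$, so it equals $x^*$. ∎

### B.7 Implementation details

Keep the nodes with $\rho_u>\delta$ in doubly linked lists, one for each phase. During phase $j$, store $u$ in the list with the largest index $i\le j$ such that $\rho_u>\delta_i$. List $j$ then holds exactly the nodes that may be updated, and the phase ends when it is empty.

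A step at $u$ changes $d_u+1$ densities, and each change moves at most one node between lists. With constant-time arithmetic, integer logarithms, and access to node records, halving from a single source runs in time $O(\mathcal T+J+1)$.
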